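# Statistical Mechanics of Error-Correcting Codes on Graphs: the Field Size Needed to Approach Shannon's Limit

Claude

*Autonomous unpublished manuscript*

PACS. 89.70+c – Information science.
PACS. 05.50+q – Lattice theory and statistics; Ising problems.

**Abstract.** – Codes with $q$-ary symbols, $q=2^b$, on the edges of a graph of bounded degree are studied for the binary symmetric channel under optimal decoding. We prove that the smallest loss relative to Shannon's limit, over all such codes, linear or not, is the ground-state energy of the random-field Ising model on the same graph with field strength $b^{-1/2}$. This holds up to constant factors in the energy and the field, and additive corrections that are powers of $1/q$ and of the inverse size. For long codes the best loss is of order $1/\log q$ on trees, $\exp[-\Theta((\log q)^{2/3})]$ on planar graphs, and $q^{-\Theta(1)}$ on cubic lattices of dimension $d\ge3$. At rate $1-1/d$, $d\ge 2$, low-density parity check codes over $GF(q)$ with $C=2$ nonzero elements per column attain the lattice laws. For random regular codes with uniform labels, the threshold approaches Shannon's limit at least as fast as a power of $q$ for every $C\ge2$. We find the exact power for $C=2$ and row weight at least four.

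---

Reliable storage and communication rest on error-correcting codes, and many of the best codes are specified by local constraints on a graph. The designer has two resources: the size of the symbols on which the constraints act, and the wiring of the graph. This letter determines how one is traded for the other.

The benchmark is due to Shannon [1]. Over a binary symmetric channel (BSC) with flip rate $0<p<1/2$, reliable transmission is possible at rates

$$R<1-h,\qquad h=H_2(p)=-p\log p-(1-p)\log(1-p), \tag{1}$$

and at no rate above $1-h$. Logarithms are to base 2.

Gallager's low-density parity check (LDPC) codes [2] come close to this limit, and Davey and MacKay [3] improved them by working over Galois fields. Nakamura, Kabashima and Saad [4] used the replica method to separate the effect of the alphabet from that of the construction. For $q=2,4,8$ they found that the threshold of optimal decoding rises with $q$, and that codes with two nonzero elements per column lag far behind the others. Later work indicates that large fields close the gap for these codes too [5,6]; further bounds on their thresholds appear in [7]. Binary codes of growing degree are now known to approach (1) under belief propagation [8,9]. To our knowledge, it has remained open how fast the gap closes with $q$ on a given graph, and whether another code on that graph could close it faster.

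The known restrictions on local codes mostly concern minimum distance [10,11]. Bounds in terms of parity-check density [2,12] do concern the gap, but do not see the geometry. For trellis codes, a gap of order $1/\log q$ is implicit in Viterbi's exponents [13]. The closest work is that of Gullans *et al.* [14], on shallow random quantum circuits with erasures. Using numerics and the heuristic argument of Imry and Ma [15], they identified two as the marginal dimension and left that case as a conjecture. Here we prove matching bounds for classical codes on every connected graph of bounded degree (Theorem 1). We evaluate them for trees, for all planar graphs and for lattices (Theorem 2), and then return to the ensembles of [4] (Theorem 3).

We first describe the codes over $GF(q)$. A word of $M=nb$ bits is read as $n$ field elements. The parity check matrix $A$ has $m$ rows, with $C$ nonzero elements per column and $K$ per row. These elements, the *labels*, are independent and uniform on $GF(q)\setminus\{0\}$ unless stated otherwise. A uniformly chosen codeword $x$ is received as $y=x+\zeta$, and the syndrome is $J=A\zeta$. When $C=2$, the checks are the vertices of a graph and the symbols are its edges.

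Next we describe the class of codes with which these will be compared, the graphical realisations of [16] with nonlinear constraints allowed. Let $G$ be a connected graph with $m\ge2$ vertices, $n$ edges and degrees at most $K$. Multiple edges are allowed, loops are not. In a *code on $G$*, each edge carries $b$ transmitted bits and at most $b$ hidden bits. Each vertex imposes an arbitrary constraint on the bits of its edges. The word $x$ is the transmitted part of a uniformly chosen valid configuration, and the rate is $H(x)/M$. We measure performance by the *loss*

$$\ell(x)=\frac1M\Big[H(x|y)+\big(M-H(y)\big)\Big]. \tag{2}$$

The first term is the information that the receiver fails to recover. The second equals $M(1-h)-I(x;y)$, the capacity left unused. Let $\ell_G(b)$ be the smallest loss of any code on $G$, of any rate.

Fix a rooted spanning tree of $G$. Let each vertex other than the root *own* the edge to its parent, and give every remaining edge to one of its ends. For a vertex set $T$, let $x_T$ be the transmitted bits on the edges owned by $T$, and let $\partial T$ be the set of edges leaving $T$. Given all bits on $\partial T$, the two sides are independent. Every code on $G$ therefore obeys the area law

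$$I(x_T;x_{T^c})\le 2b\,|\partial T|\qquad\text{for all }T. \tag{3}$$

Our lower bounds on $\ell_G$ use only (3). They also apply to any encoder whose vertices start from independent messages and exchange at most $2b$ bits over each edge.

Since Sourlas [17], decoding has been studied as a spin glass. For large $q$ the relevant system is simpler: a ferromagnet with one Ising spin per check. Let $g_v$ be independent standard Gaussians, write $g(T)=\sum_{v\in T}g_v$, and set

$$e_G(\varepsilon)=\frac1m\,\mathbb E\max_T\big[\varepsilon g(T)-|\partial T|\big]. \tag{4}$$

This is the energy per site by which the ground state of the random-field Ising model lies below the uniform state. Throughout, $c$ and $D$ denote small and large positive constants that may change from line to line. They depend only on $p$ and the degree bound, uniformly for $p$ in compact subsets of $(0,1/2)$.

**Theorem 1.** *For $b\ge D$ and every graph $G$ as above,*

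$$c\,e_G\!\Big(\frac{c}{\sqrt b}\Big)-Dq^{-c}-\frac Dm\;\le\;\ell_G(b)\;\le\;D\,e_G\!\Big(\frac{D}{\sqrt b}\Big)+Dq^{-c}+\frac Dm . \tag{5}$$

*The upper bound is met by linear codes without hidden bits. If $G$ is $K$-regular and $h=2/K$, it is met on average by the $GF(q)$ code with $C=2$ on $G$.*

The upper bound starts from the usual collision estimate, which we state for any arrangement of linear checks. Let $\iota_i=-\log P(\zeta_i)$, where $P$ is the noise distribution, and let $\iota(\cdot)$ denote its sum over a set of symbols. Let $N(T)$ be the set of symbols that enter at least one check of $T$. Suppose that check $\mu$ outputs $b_\mu$ bits, and that the checks are drawn independently. Suppose also that any nonzero change of the symbols of $\mu$ leaves its output unchanged with probability at most $2^{-b_\mu}q/(q-1)$. This holds for $GF(q)$ checks with $b_\mu=b$, and for uniformly random binary linear maps. Put

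$$\Phi(T)=\sum_{\mu\in T}b_\mu-\iota(N(T)),\qquad \Delta=\sum_\mu b_\mu-H(J).$$

Say that a noise vector $\zeta'$ *touches* a check if it differs from $\zeta$ on a symbol of that check. Let $P_T$ be the total probability of those $\zeta'$ that satisfy $A\zeta'=A\zeta$ and touch exactly the checks outside $T$. They all agree with $\zeta$ on $N(T)$, so

$$\mathbb E_A P_T\le 2^{-\iota(N(T))}\prod_{\mu\notin T}\frac{q\,2^{-b_\mu}}{q-1}. \tag{6}$$

The probability of the observed syndrome is $\sum_TP_T$. Jensen's inequality over $A$ then gives

$$\mathbb E\Delta\le\mathbb E\log\sum_T2^{\Phi(T)}+m\log\frac q{q-1}. \tag{7}$$

We need two more elementary facts. In a connected graph $\partial T$ determines $T$ up to complementation, so for $a>0$

$$\log\sum_T2^{-a|\partial T|}\le1+n\log(1+2^{-a}). \tag{8}$$

Also, write $X\preceq X'$ if $\mathbb EF(X)\le\mathbb EF(X')$ for all convex $F$. The maximum in (4) is convex in the fields. Its mean can therefore only increase when independent fields are replaced by larger ones in this order.

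*Proof of the upper bound in Theorem 1.* Choose $b_v$ by rounding $hb\deg(v)/2$ at random, independently and without bias. Let vertex $v$ impose $b_v$ uniformly random parity checks on the bits of its edges. In the regular case with $h=2/K$ we have $b_v=b$, and we use the $GF(q)$ check instead.

For a linear code, $H(x|y)=Mh-H(J)$ and $M-H(y)=\operatorname{rank}_2A-H(J)\le\Delta$. Since $\mathbb E\sum_v b_v=Mh$, it follows that $M\,\mathbb E\ell\le2\,\mathbb E\Delta$.

Put $\xi_i=\iota_i-hb$, and let $\varphi_v$ be $b_v-\mathbb Eb_v$ minus the sum of $\xi_i$ over the edges owned by $v$. The set $N(T)$ consists of the edges owned by $T$ and some edges of $\partial T$, and $\sum_{v\in T}\deg v=2|N(T)|-|\partial T|$. Hence

$$\Phi(T)\le\varphi(T)-\frac{hb}4|\partial T|+\sum_i\Big(-\xi_i-\frac{hb}4\Big)_+ .$$

By Hoeffding's inequality the last sum has mean at most $nbq^{-c}$. Applying (8) with $a=hb/8$ in (7), we obtain

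$$\mathbb E\Delta\le\mathbb E\max_T\Big[\varphi(T)-\frac{hb}8|\partial T|\Big]+1+Dnbq^{-c}.$$

The $\varphi_v$ are independent, and each is a sum of at most $Kb+1$ independent, centred, bounded terms. A centred variable bounded by $a$ is $\preceq a\,\mathrm{sign}(g)$, which is $\preceq a\sqrt{\pi/2}\,g$. Thus $\varphi_v\preceq D\sqrt b\,g_v$. Dividing by $M=nb$ and using $m-1\le n\le Km/2$ gives the bound. ∎

The lower bound must cover nonlinear codes, whose local rate may vary from place to place. We cancel this unknown rate by comparing two independent noise samples. Let $\zeta'$ now be an independent copy of $\zeta$. Let $\psi_v$ be the sum of $\log[P(\zeta_i)/P(\zeta_i')]$ over the edges owned by $v$.

**Lemma.** *If $x$ obeys (3), then every random set $T$ that is a function of $(\zeta,\zeta')$ satisfies*

$$M\ell(x)\ge\mathbb E\big[\psi(T)-2b|\partial T|\big]-2H(T). \tag{9}$$

*Proof.* Let $M_T$ be the number of transmitted bits owned by $T$. Describe $y$ by giving $T$, $x_T$, $\zeta_T$ and $y_{T^c}$. Gibbs' inequality yields

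$$H(y)\le H(T)+H(x_T|T)-\mathbb E\log P(\zeta_T)+\mathbb EM_{T^c}.$$

The word $x+\zeta'$ has the same entropy. Describing it with $T$ and $T^c$ exchanged,

$$H(y)\le H(T)+H(x_{T^c}|T)-\mathbb E\log P(\zeta'_{T^c})+\mathbb EM_T .$$

Since $T$ is independent of $x$, (3) gives $H(x_T|T)+H(x_{T^c}|T)\le H(x)+2b\,\mathbb E|\partial T|$. The two noise terms add up to $Mh-\mathbb E\psi(T)$. Add the two inequalities and use $M\ell=H(x)+Mh+M-2H(y)$. ∎

We also need a lower tail bound. Let $\Psi$ be a sum of $k\ge D$ independent copies of $(z'-z)\log\frac{1-p}p$, where $z,z'$ are independent noise bits. For $0\le\tau\le2$ we have $e^{ck\tau^2}\le\mathbb Ee^{\tau\Psi}\le e^{Dk\tau^2}$. For $0<\tau\le1$, the Paley–Zygmund inequality gives $\Pr[\Psi>ck\tau-(\ln2)/\tau]\ge\frac14e^{-4Dk\tau^2}$. Taking $\tau=u/(ck)+\sqrt{(\ln2)/(ck)}$, and adjusting the constants,

$$\Pr[\Psi>u]\ge c\,e^{-Du^2/k},\qquad0\le u\le ck. \tag{10}$$

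*Proof of the lower bound in Theorem 1.* Gibbs' inequality and (8) give $H(T)\le b\,\mathbb E|\partial T|+1+n\log(1+1/q)$. Choosing the best $T$ in (9),

$$M\ell\ge\mathbb E\max_T\big[\psi(T)-4b|\partial T|\big]-2-2n\log(1+1/q).$$

The $\psi_v$ are independent and symmetric. Apart from the root, each vertex owns between $b$ and $Kb$ bits. Put $U_v=\delta\sqrt b\,g_v\mathbf 1\{|g_v|\le\sqrt b\}$ with a small constant $\delta$. By (10) there is a constant $a\ge1$ such that $\Pr[|U_v|>u]\le a\Pr[|\psi_v|>u]$ for all $u\ge0$. Integrating,

$$\mathbb E(|U_v|-u)_+\le a\,\mathbb E(|\psi_v|-u)_+\le\mathbb E(a|\psi_v|-u)_+ .$$

For symmetric variables this says that $U_v/a\preceq\psi_v$. At the root we use $0\preceq\psi_v$. Restoring the truncated tails and the field at the root changes the expected maximum by at most $D\sqrt b\,(me^{-b/2}+1)$. What remains is $4bm\,e_G(c/\sqrt b)$, and dividing by $M$ gives the bound. ∎

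The question has thus become one about the Ising model, and the answer depends on the geometry. Below, $\ell_G$ stands for its lower or upper limit, as appropriate, along a sequence of graphs with $m\to\infty$. A grid is $\{1,\dots,L\}^d$, with or without periodic boundaries.

**Theorem 2.** *Fix $p$ and the degree bound. The following lower bounds hold for all $b\ge1$, and the upper bounds for $b\ge D$.*

*(i) On trees $\ell_G\ge c/b$. On chains $\ell_G\le D/b$.*

*(ii) On planar graphs $\ell_G\ge\exp(-Db^{2/3})$. On square grids $\ell_G\le\exp(-cb^{2/3})$.*

*(iii) On grids of dimension $d\ge3$, $\;q^{-D}\le\ell_G\le q^{-c}$.*

*For periodic grids with $d\ge2$ and $h=1/d$, the upper bounds are met by $GF(q)$ codes with $C=2$ and $K=2d$.*

Table I. – *The best loss in each class of graphs of bounded degree, and the symbol size needed for a loss $\eta$.*

| Graphs | Best loss | $\log q$ needed |
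|---|---|---|
| Trees | $\Theta(1/\log q)$ | $\Theta(1/\eta)$ |
| Planar graphs | $\exp[-\Theta((\log q)^{2/3})]$ | $\Theta(\log^{3/2}(1/\eta))$ |
| Grids, $d\ge3$ | $q^{-\Theta(1)}$ | $\Theta(\log(1/\eta))$ |

In particular, a field of size polynomial in $1/\eta$ suffices in three dimensions, but on no planar graph of bounded degree. We treat the cases separately, estimating $e_G(\varepsilon)$ for small $\varepsilon$ and inserting the result in (5).

*Trees.* Repeatedly remove a minimal rooted subtree with at least $r=\lceil8\pi/\varepsilon^2\rceil$ vertices. This yields at least $(m-r)/(Kr)$ pieces, at the cost of one cut edge each. Let $T$ be the union of the pieces with positive total field. Each piece contributes at least $\varepsilon\sqrt{r/2\pi}-1\ge1$ on average, so $e_G\ge c\varepsilon^2-1/m$.

On a chain, set $u_0=0$ and let $u_v$ be the point of $[-1,1]$ nearest to $u_{v-1}+\varepsilon g_v$. Then $\varepsilon g_v=u_v-u_{v-1}+a_v$, where $a_v$ is the overshoot, and $\varepsilon g(T)\le|\partial T|+1+\sum_v|a_v|$. Moreover $(u_{v-1}+\varepsilon g_v)^2\ge u_v^2+2|a_v|$. Averaging and summing over $v$ gives $e_G\le\varepsilon^2/2+1/m$.

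*Upper bounds on grids.* Periodic boundaries only lower $e_G$, so we ignore them. For $d=2$ we use a theorem of Ding and Wirth [18, Proposition 2.2 and Eq. (11)], which goes back to Leighton and Shor [19] and Talagrand [20]. In a square box of side $2a+1$, $a\ge2$, with boundaries counted in $\mathbb Z^2$, the quantity $\Gamma=\max_{T\ne\emptyset}g(T)/|\partial T|$ satisfies

$$\Pr\big[\Gamma>D(\log a)^{3/4}+u\big]\le2e^{-u^2/2},\qquad u>0 .$$

(They consider connected $T$; a general $T$ splits into components.) Take $a=\lfloor\exp(c\varepsilon^{-4/3})\rfloor$, so that $D(\log a)^{3/4}\le1/(2\varepsilon)$. The energy per site of the box is then at most $4\,\mathbb E(\varepsilon\Gamma-1)_+\le De^{-1/(8\varepsilon^2)}$. Tile the grid by such boxes. Counting boundaries separately in each tile overestimates $|\partial T|$ by at most one perimeter per tile. Hence $e_G\le4/(2a+1)+De^{-1/(8\varepsilon^2)}+o(1)$, as required.

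For $d\ge3$ the estimate is in the spirit of [21], and has a short proof. Extend $g$ by zero to $\mathbb Z^d$ and convolve it with the lattice Green function. The gradient $u$ of the result is a Gaussian flow with divergence $g$. By Parseval's identity, the variance of $u_i$ on any edge is at most

$$\int_{[-\pi,\pi]^d}\frac{dk}{(2\pi)^d}\Big(\sum_j|1-e^{\mathrm ik_j}|^2\Big)^{-1}<\infty .$$

Since $g(T)$ is the flux out of $T$,

$$\varepsilon g(T)\le|\partial T|+O(L^{d-1})+\sum_i(\varepsilon|u_i|-1)_+ ,$$

where the sum runs over the edges meeting the grid. Thus $e_G\le De^{-c/\varepsilon^2}+o(1)$.

*The lower bound in (iii).* We use (9) directly. Partition the grid, up to a negligible remainder, into cubes of side $r$. A cube owns $k$ bits, with $r^db/2\le k\le2dr^db$. Include it in $T$ when its total field $\psi$ exceeds $\delta k$. By (10) this has probability $w\ge ce^{-D\delta^2k}$. Since $H_2(w)\le w\log(e/w)$, the cube contributes at least

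$$w\big[\delta k-4dr^{d-1}b-2\log(e/w)\big]$$

to (9). Choose the constant $\delta$ small and then the constant $r$ large. The bracket is then at least $\delta k/2$ for every $b\ge1$, and so $\ell_G\ge q^{-D}$.

*The lower bound on planar graphs.* We prove that every connected planar graph of degree at most $K$, if large enough, satisfies

$$e_G(\varepsilon)\ge\exp(-D\varepsilon^{-4/3}). \tag{11}$$

For the square lattice this is contained in [18], where a boundary is bent at many scales to follow the field. We carry out a construction of that kind inside a circle packing. The packing may be very inhomogeneous, so both gain and cost will be measured by the sum of the radii. The use of packings to cut planar graphs comes from [22,23]. Set

$$\nu=\lceil D_1\varepsilon^{-4/3}\rceil,\quad\delta=\nu^{-1/2},\quad l_k=8^{-k},\quad r_0=\delta^2l_\nu,\quad L_0=\lceil e^{D_2\nu}\rceil,$$

where $D_1$ and then $D_2$ are large constants. Assume $m>L_0$.

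*Step 1: pieces without cheap cuts.* By the Lipton–Tarjan theorem [24], deleting $O(m/\sqrt{L_0})$ vertices leaves components with at most $L_0$ vertices each. At least half of all vertices then lie in components $V$ with $|\partial V|\le D|V|/\sqrt{L_0}$, and there are at least $m/(2L_0)$ such components.

In each of them choose a nonempty $B\subset V$ minimising $|\partial B|/|B|^{3/4}$. The minimum is at most $DL_0^{-1/4}$ and $|\partial B|\ge1$, so $|B|\ge cL_0^{1/3}$. Suppose that $B$ is split into parts $B_1,B_2$, each containing at least a tenth of it. By minimality,

$$|\partial B_1|+|\partial B_2|\ge(0.1^{3/4}+0.9^{3/4})|\partial B|\ge1.1\,|\partial B| .$$

Hence at least $|\partial B|/20$ edges join the two parts.

It suffices to find in each $B$ a random set $T$ with

$$\mathbb E\big[\varepsilon g(T)-|\partial T|\big]\ge1. \tag{12}$$

Indeed, the boundary of a union is at most the sum of the boundaries, so (12) gives $e_G\ge1/(2L_0)$, which is (11).

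*Step 2: the packing.* By Koebe's theorem, the vertices of $B$ can be represented by discs of radii $r_v$ with disjoint interiors, such that adjacent vertices have tangent discs. For an axis-parallel square $Q$ of side $l$, put

$$S(Q)=\sum_{v:\ \text{disc of }v\text{ meets }Q}\min(r_v/l,1),\qquad S^*=\sup_QS(Q).$$

Then $1\le S^*\le|B|$. We claim that

$$|\partial B|\le160KS^*. \tag{13}$$

Following [23], rescale so that $[-1,1]^2$ is a smallest square containing at least a tenth of the centres. Nine smaller squares cover $[-2,2]^2$, which therefore contains at most nine tenths of them. For $t$ uniform in $[1,2]$, the square $[-t,t]^2$ thus splits $B$ as in Step 1. Every cut edge has an end whose disc meets the boundary of this square. A given disc does so with probability at most $8\min(r_v/4,1)$. The mean number of cut edges is at most $8KS^*$, which proves (13).

If $S^*<32/r_0$, take $T=B$ when $g(B)>0$ and $T=\emptyset$ otherwise. The left side of (12) is at least $\varepsilon\sqrt{|B|/2\pi}-D/r_0$, which exceeds 1 when $D_2$ is large.

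Otherwise, rescale so that $Q=[0,1]^2$ has $S(Q)\ge S^*/2$. Call a disc a *probe* if it meets $Q$ and $r_v\le r_0$. Every disc meeting $Q$ contains a disc of radius $\min(r_v,1)$ inside $[-2,3]^2$. Comparing areas, the discs that are not probes contribute at most $8/r_0\le S^*/4$ to $S(Q)$. Thus

$$\sum_{\text{probes}}r_v\ge S^*/4. \tag{14}$$

*Step 3: a curve that follows the field.* Take independent uniform variables $Y_0\in[-2,3]$ and $s,t\in[0,1]$. Start from the constant function $f_0=Y_0$. At stage $k=1,\dots,\nu$, cut the real line at the points of $s+l_k\mathbb Z$. To each resulting interval $I$ attach the window

$$W_I=\big\{(X,Y):\ X\text{ in the middle half of }I,\ \ |Y-f_{k-1}(X)|\le\delta l_k/16\big\}.$$

Let $n_I$ be the number of probes centred in $W_I$, and let $g_I$ be their total field. Let $\sigma_I$ be the sign of $g_I$, or a fair random sign if $n_I=0$. On $I$ define

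$$f_k(X)=f_{k-1}(X)+\sigma_I\,\delta\operatorname{dist}(X,\partial I).$$

Finally, let $T$ consist of the vertices of $B$ whose centres lie below the graph of $f_\nu$ and in the square $Q_t=[-1-t,2+t]^2$.

All stages after the $k$-th move the curve by at most $\delta l_k/14$ in total. On the middle half of $I$ we therefore have

$$\sigma_I(f_j-f_{k-1})\ge\delta l_k\Big(\frac14-\frac1{14}\Big)>\frac{\delta l_k}8,\qquad j\ge k .$$

Later windows have half-height at most $\delta l_k/128$, so all windows are disjoint. Moreover, the probes centred in $W_I$ belong to $T$ exactly when $\sigma_I=1$.

Each sign is thus determined by fields that have not been examined before. Given $Y_0,s,t$, the signs are independent and fair. In particular, $f_k-Y_0$ is independent of $Y_0$ given $s$. Also $|f_k'|\le\nu\delta=1/\delta$, and $\mathbb E|f_\nu'(X)|\le\delta\sqrt\nu=1$ for almost every $X$.

*Step 4: cost and gain.* An edge of $\partial T$ inside $B$ has an end whose disc meets either $\partial Q_t$ or the part of the curve in $Q_t$. Such a disc meets $[-2,3]^2$. A disc of radius $r$ meets $\partial Q_t$ with probability at most $2r$. The mean oscillation of $f_\nu$ across its width is at most $2r$, so averaging over $Y_0$ shows that it meets the curve with probability at most $4r/5$. The probability of either event is at most $15\min(r/5,1)$. With (13),

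$$\mathbb E|\partial T|\le|\partial B|+15KS^*\le175KS^*. \tag{15}$$

The fields that were never examined have conditional mean zero given the construction. Hence

$$\mathbb Eg(T)=\sum_{k}\mathbb E\sum_I(g_I)_+=\sum_{k}\mathbb E\sum_I\sqrt{n_I/2\pi}.$$

Consider a window of stage $k$. The probes centred in it have radii at most $\delta^2l_k$, and the slope of $f_{k-1}$ is at most $1/\delta$. These discs therefore lie over $I$, within vertical distance $3\delta l_k$ of the graph of $f_{k-1}$. Comparing areas gives $\sum r_v^2\le2\delta l_k^2$, and the Cauchy–Schwarz inequality gives

$$\sqrt{n_I}\ge\frac1{l_k\sqrt{2\delta}}\sum_{\text{probes centred in }W_I}r_v .$$

Averaging over $Y_0$ and $s$, each probe is centred in a window of stage $k$ with probability $\frac12\cdot\frac15\cdot\frac{\delta l_k}8$. By (14), every stage contributes at least $c\sqrt\delta\,S^*$ to $\mathbb Eg(T)$. Summing over the $\nu$ stages and using (15),

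$$\mathbb E\big[\varepsilon g(T)-|\partial T|\big]\ge\big(c\,\varepsilon\nu^{3/4}-175K\big)S^*\ge1$$

when $D_1$ is large. This proves (12) and (11).

The lower bounds in (i) and (ii) now follow from (5) for large $b$. For each of the remaining values of $b$, repeat the argument for (iii), replacing the cubes by the components $V$ of Step 1 with $L_0$ a large constant. These have $|\partial V|\le D|V|/\sqrt{L_0}$ and $c\sqrt{L_0}\le|V|\le L_0$. The loss is therefore bounded away from zero, and Theorem 2 follows after adjusting constants. ∎

These laws can be restated in terms of rate and bit error.

**Corollary.** *Let $\eta$ be small. Suppose that arbitrarily long codes of rate at least $1-h-\eta$ have mean bit error at most $\eta$. Then $b\ge c/(\eta\log\frac1\eta)$ on trees, $b\ge c\log^{3/2}\frac1\eta$ on planar graphs, and $b\ge c\log\frac1\eta$ on grids with $d\ge3$. The last two orders suffice on square grids and on grids with $d\ge3$, respectively.*

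*Proof.* By Fano's inequality such a code has $\ell\le\eta+2H_2(\eta)$, which gives the lower bounds.

Conversely, take a code with loss $\ell_1$ at the flip rate $p_1=(1-\delta)p+\delta/2$. Its rate is at least $1-H_2(p_1)-\ell_1$. The output at $p_1$ can be simulated from the output $y$ at $p$ by erasing each bit with probability $\delta$. The chain rule over the erased bits gives

$$M\ell_1\ge\delta\sum_j\big[H(y_j\,|\,y_{k},\,k\ne j)-h\big].$$

By concavity, $H_2(p+u-2pu)-h\ge2u(1-h)$ for $0\le u\le1/2$. The $j$-th bracket is therefore at least $2(1-h)$ times the optimal error probability of bit $j$ at flip rate $p$. Take $\delta=c\eta$, and choose $b$ by Theorem 2 so that $\ell_1\le c^2\eta^2$. ∎

We now return to the regular ensembles of [4], where the bit error can vanish exactly. Fix $K>C\ge2$, and consider $(C,K)$-regular Tanner graphs with $m\to\infty$ that have two properties. First, for some $\kappa>0$ and every set $T$ of checks,

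$$|N(T)|\ge\frac KC|T|+\kappa\min(|T|,m-|T|). \tag{16}$$

Second, for every $r$, all but $o(m)$ nodes have a tree as their neighbourhood of radius $r$. Uniformly random regular graphs have both properties with high probability [25]. From here on, constants may also depend on $\kappa$.

Let $p_t$ be the supremum of the flip rates at which the mean bit error of optimal decoding tends to zero. Shannon's limit $p_c$ is given by $H_2(p_c)=C/K$. Put $\Lambda_p(\rho)=-\log[p^{1+\rho}+(1-p)^{1+\rho}]$ and

$$\theta=\min_{t\ge1}\ \max_{0\le\rho\le1}\Big[\big(t(K-1)+1\big)\Lambda_{p_c}(\rho)-t\rho\Big], \tag{17}$$

with $t$ an integer. Since $\Lambda'_{p_c}(0)=C/K>1/(K-1)$, the minimum is attained and positive.

**Theorem 3.** *For such graphs with uniform labels, $p_c-p_t\le q^{-\min(\theta,1)+o(1)}$ as $q\to\infty$. If $C=2$ and $K\ge4$, then*

$$p_c-p_t=q^{-\theta+o(1)},$$

*and no other choice of labels gives a larger exponent.*

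For the rate-$1/2$ code with $C=2$ studied in [4], the minimum in (17) is at $t=1$, and $\theta\approx0.28$. The large gap found there for $C=2$ is therefore a feature of small fields.

*Proof.* Fix $0<\theta'<\min(\theta,1)$ and choose $p$ with $h=C/K-q^{-\theta'}$. Take $q$ large and let $m\to\infty$. We show that the most probable noise vector $\hat\zeta$ given the syndrome is wrong on a vanishing fraction of the symbols. Call two checks adjacent if they share a symbol. At most $(eCK)^t$ connected sets of $t$ checks contain a given check.

Suppose first that $\hat\zeta$ touches more than $m/2$ checks. Then $\sum_{|T|<m/2}P_T\ge P(\zeta)$. The function $\Phi$ is additive over connected components. By (6) and Markov's inequality, this event has probability, given $\zeta$, at most

$$2^{\sum_i\iota_i-mb}\Big(\frac q{q-1}\Big)^m\prod_\gamma\big(1+2^{\Phi(\gamma)}\big), \tag{18}$$

where $\gamma$ runs over connected sets of at most $m/2$ checks. For $0<\rho\le1$, the inequality $\ln(1+u)\le u^\rho/\rho$ gives

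$$\mathbb E\log\big(1+2^{\Phi(\gamma)}\big)\le\frac2\rho\,q^{\rho|\gamma|-|N(\gamma)|\Lambda_p(\rho)}. \tag{19}$$

By (16), a fixed small $\rho$ makes this at most $Dq^{-c|\gamma|}$. Sets larger than a suitable constant therefore contribute at most $m/q$ in total. All but $o(m)$ of the smaller sets are tree-like, with $|N(\gamma)|=|\gamma|(K-1)+1$. Optimising $\rho$ for each size shows that they contribute at most $mq^{-\theta+o(1)}$.

The logarithm of the product in (18) thus has mean at most $m\omega$, where $\omega=q^{-\min(\theta,1)+o(1)}$. Its terms with $|\gamma|\le t_1$ have total variance $O(m)$. The other terms have a mean per check that vanishes as $t_1\to\infty$. The logarithm is therefore at most $2m\omega$ with probability tending to one. Since $\sum_i\iota_i-mb=-nbq^{-\theta'}+o(n)$ in probability, (18) tends to zero in probability.

Now suppose that $\hat\zeta$ touches at most $m/2$ checks. Split $\hat\zeta-\zeta$ into its connected components in the Tanner graph. Each component is a codeword. Adding it alone to $\zeta$ does not lower the probability, since otherwise removing it would improve $\hat\zeta$. The connected set $U$ of checks that it touches therefore satisfies $P_{U^c}\ge P(\zeta)$.

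By (16), at most $(K/C-\kappa)|U|$ symbols lie outside $N(U^c)$. Use (6), Markov's inequality and $\min(1,u)\le u^\rho$. For a fixed small $\rho$, a given $U$ occurs with probability at most

$$(q-1)^{-\rho|U|}\,q^{-(K/C-\kappa)|U|\Lambda_p(-\rho)}\le q^{-c|U|}.$$

Every node of the component has at least two neighbours in it, so the component contains a cycle. A symbol whose neighbourhood of radius $r$ is a tree therefore lies in such a component with probability at most $C\sum_{t\ge(r-1)/2}(eCKq^{-c})^t$. This vanishes as $r\to\infty$, which proves the first claim.

For the converse let $C=2$ and $K\ge4$, with arbitrary labels. Concavity of $\Lambda_{p_c}$ gives $\theta\le1$. We next check that $\Lambda'_{p_c}(1)<1/K=H_2(p_c)/2$. This is equivalent to

$$\frac{\log\frac1{1-p}}{p\log\frac{1-p}p}+\frac{2p}{p^2+(1-p)^2}<1$$

at $p=p_c$. The left side increases with $p$ and is below $0.8$ at $p=1/9$, while $p_c<1/9$. Since $t(K-1)+1\le tK$, each maximum in (17) is then also the maximum over all $\rho\ge0$.

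Let $t$ attain the minimum in (17), and let $\gamma$ be a tree-like connected set of $t$ checks. Cramér's theorem gives $\Pr[\Phi(\gamma)\ge1]=q^{-\theta+o(1)}$ as $q\to\infty$ and $p\to p_c$. The syndrome $J_\gamma$ of these checks has probability $P(J_\gamma)\ge q^{-t}2^{\Phi(\gamma)}$. The function $F(u)=u\ln u-u+1$ is nonnegative, and $F(u)\ge u/6$ for $u\ge2$. Hence

$$tb-H(J_\gamma)=\frac1{\ln2}\sum_{J_\gamma}q^{-t}F\big(q^tP(J_\gamma)\big)\ge\frac16\Pr[\Phi(\gamma)\ge1].$$

There are at least $cm$ disjoint sets of this kind. Subadditivity of entropy gives $\Delta\ge mq^{-\theta-o(1)}$. Thus $H(x|y)=\Delta-nb(2/K-h)$ is proportional to $n$ when $2/K-h=q^{-\theta''}$ with $\theta''>\theta$ and $q$ large. By Fano's inequality the bit error does not vanish. ∎

In summary, what a large alphabet can achieve on the BSC is governed by the random-field Ising model on the graph of the code. Noise fluctuations act as a field of order $\sqrt b$, and the bits shared between neighbouring constraints act as a coupling of order $b$. The lower critical dimension of that model then separates three laws of approach to Shannon's limit. No planar code of bounded degree, linear or not, improves on the law of the square lattice. Codes over $GF(q)$ with two nonzero elements per column attain the lattice laws at their design rates, and on random graphs their threshold approaches Shannon's limit as a power of $q$.

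All of these results concern optimal decoding; they supply no efficient decoder and do not locate the belief propagation threshold. The constants in the exponents of Theorem 2 are not determined, and the monotonicity in $q$ observed in [4] is not proved. Natural next steps are other channels and quantum codes, for which planar layouts are a physical constraint.

\*\*\*
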